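# Welfare, regret & the one-half threshold in matching markets with bandit learners

Claude

*Autonomous unpublished manuscript*

**Abstract.** A platform that pairs workers with employers, or patients with doctors, wants its matches to be valuable in total. Its participants, who are still learning what they like, care about their own outcomes. Cen and Shah showed that transfers can serve both goals: a stable mechanism can secure half of the optimal social welfare while bounding every agent's regret by $O(\Delta^{-2}\log T)$, where $\Delta$ is the smallest preference gap. We prove that one half is the exact limit of this guarantee. Every stable mechanism with transfers that secures a larger fraction has worst-case individual regret $\Omega(\sqrt T)$, even when all gaps are bounded below by a constant. The bound holds for arbitrary transfer rules and is tight up to a factor of $\sqrt{\log T}$. In contrast, if the regret constant may depend on the entire instance, then every fraction below one is compatible with logarithmic regret.

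## 1 INTRODUCTION

Consider a platform that places interns with firms. Neither side knows its preferences at first, and both learn from the placements they receive. The platform can adjust wages so that no intern and firm would rather make their own arrangement. It would also like to produce placements of high total value. How much total value can it promise before individuals begin to pay for that promise?

**Learning with transfers.** Cen and Shah (2022) model this situation as a matching market in which agents report upper confidence bounds (UCBs) and a rule announced in advance sets the payments between partners. Under their *balanced transfer*, partners split their reported values equally. Every stable matching then achieves half of the maximum welfare, and every agent has logarithmic regret.

Their regret bound depends on the preferences only through how far apart each agent's options are. In particular, it does not deteriorate when two entire matchings have almost the same welfare.

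**Our focus.** The factor $1/2$ comes from the analysis of a greedy algorithm, so one might expect a better transfer rule to improve it. The designer has considerable freedom. A payment may depend on every report in the market, and the payments even determine the benchmark against which regret is measured.

We show that this freedom does not help. For a fixed market size and a sufficiently small constant gap, the best worst-case regret over $T$ rounds is as follows.

| Guaranteed fraction of welfare | Worst-case individual regret |
|---|---|
| $\kappa\le 1/2$ | $O(\log T)$ (Cen and Shah, 2022) |
| $1/2<\kappa\le 1$ | $\Omega(\sqrt T)$ and $O(\sqrt{T\log T})$ |

A platform that promises 51% of the optimal welfare therefore faces the same regret exponent as one that promises all of it.

Section 3 gives the model. Section 4 states the lower bound (Theorem 2) and extends it to randomly drawn rules (Theorem 3). Section 5 examines agents with little prior experience and guarantees that hold one instance at a time.

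## 2 RELATED WORK

**Matching markets with bandit learners.** Das and Kamenica (2005) and Liu et al. (2020) brought bandit learning to the matching problem of Gale and Shapley (1962). We use the extension of Cen and Shah (2022), who ask which cost and transfer rules achieve each of their desiderata. Hosseini and Zhang (2024) learn the welfare-maximizing stable matching without transfers. Their bound depends on the welfare gap between the two best stable matchings.

**Transfers and lower bounds.** The closest lower bound is that of Jagadeesan et al. (2021). They determine, up to logarithmic factors, the $\sqrt T$ rate for learning equilibria of the assignment game (Shapley and Shubik, 1971). Their notion of stability forces the benchmark to maximize welfare. In our setting, the designer chooses the benchmark and may discard almost half of the welfare. Our matching upper bound (Proposition 4) is a direct adaptation of their optimistic primal-dual method.

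**Greedy and ordinal algorithms.** Equal sharing is known to lose a factor of two in static markets (Anshelevich et al., 2013). Lin et al. (2015) and Kong et al. (2021) study bandit regret against a greedy benchmark, and Anshelevich and Sekar (2016) study matching algorithms that see only rankings. These works fix the rule or restrict its information. To our knowledge, no earlier result derives a limit on welfare from a regret guarantee for unrestricted transfer rules.

**Online matching.** Gamlath et al. (2019) prove that randomization cannot beat $1/2$ for online matching with edge arrivals. We borrow their nested graphs and dual solution (Lemma B.1). The new step is to connect these graphs to regret.

## 3 PROBLEM STATEMENT

### 3.1 Setup

There are $n\ge2$ users $u_1,\dots,u_n$ and $n$ providers $p_1,\dots,p_n$. A *matching* $M$ gives every agent $a$ a partner $M(a)$ on the other side, one to one. A *profile* $\psi$ assigns a real number $\psi(a,a')$ to each ordered pair of agents on opposite sides. We write $\|\cdot\|$ for the largest absolute entry and define
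$$w(a,a';\psi)=\psi(a,a')+\psi(a',a),\qquad W(M;\psi)=\sum_a\psi(a,M(a)).$$

**Bandit learners.** Fix $\sigma>0$ and $\alpha>2$. When matched to $a'$, agent $a$ receives an independent $\sigma^2$-sub-Gaussian reward with mean $\mu(a,a')\in(0,1]$. Before the first round, it holds $T_0(a,a')=T_0(a',a)\ge1$ such samples.

An *instance* specifies the reward distributions and $T_0$. It is *noiseless* if the rewards equal their means, and *Gaussian* if they are normal with variance $\sigma^2$.

At round $t$, let $T_{t-1}(a,a')$ be the number of samples held and $\hat\mu_t(a,a')$ their average. The agents report
$$\nu_t=\hat\mu_t+b_t,\qquad b_t(a,a')=\sqrt{2\sigma^2\alpha\log t\,/\,T_{t-1}(a,a')}.$$
For a horizon $T\ge2$, we abbreviate $\Lambda=2\sigma^2\alpha\log T$.

**Transfers.** A transfer rule specifies the amount $\mathcal T(a,a';\psi)=-\mathcal T(a',a;\psi)$ that $a$ receives if matched to $a'$ under reports $\psi$. The resulting payoff is $V(a,a';\psi)=\psi(a,a')+\mathcal T(a,a';\psi)$. Transfers cancel within pairs, so the payoffs under $M$ sum to $W(M;\psi)$. We set costs to zero and return to them in Section 6.

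### 3.2 Desiderata

***(a) Stability.*** A pair *blocks* $M$ if both members have strictly higher payoffs with each other than under $M$. Let $S(\psi)$ be the set of matchings with no blocking pair under $V(\cdot,\cdot\,;\psi)$.

**Definition 1.** A *stable mechanism* consists of a transfer rule and a procedure that selects $M_t\in S(\nu_t)$ in every round.

The selection may be randomized and may depend on the history. We assume only that the expectations below exist.

***(b) High social welfare.***

**Definition 2.** A mechanism is *$\kappa$-high* if, in every instance, $W(M_t;\nu_t)\ge\kappa\max_M W(M;\nu_t)$ whenever $\nu_t$ has positive entries.

***(c) Low regret.*** Let $\bar U_t(a,a')=\mu(a,a')+\mathcal T(a,a';\nu_t)$. The optimal regret of agent $a$ is
$$R_T(a)=\sum_{t=1}^T\mathbb E\Big[\max_{M\in S(\mu)}\bar U_t(a,M(a))-\bar U_t(a,M_t(a))\Big].$$
Our results also hold if the maximum is taken outside the expectation. The fairness criterion of Cen and Shah is met whenever all agents have logarithmic regret, so we do not treat it separately.

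**Definition 3.** A profile $\mu$ is *$\Delta$-separated* if both of the following hold:

- For each agent $a$, the $n$ values $\mu(a,\cdot)$ and $0$ differ pairwise by at least $\Delta$.
- The $n^2$ values $w(u_i,p_j;\mu)/2$ differ pairwise by at least $\Delta$.

The *worst-case regret* $\mathcal R_T(\Delta)$ is the supremum of $R_T(a)$ over all agents and all instances with $\Delta$-separated means.

Separation implies that both gaps used by Cen and Shah, $\Delta_{\min}$ and $\Delta^\rho_{\min}$, are at least $\Delta$.

## 4 MAIN RESULTS

We first restate the guarantee whose limits we study. Proofs are deferred to the Appendix.

**Proposition 1** (Cen and Shah, 2022). *Let $\mathcal T(a,a';\psi)=(\psi(a',a)-\psi(a,a'))/2$. Every stable mechanism with this rule is $\frac12$-high and has $\mathcal R_T(\Delta)=O(\Delta^{-2}\log T)$. The implied constant depends only on $n$, $\sigma$ and $\alpha$.*

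**Beyond one half.** Our main result says that no such bound survives any improvement in welfare. For $\kappa\in(\frac12,1]$, let
$$\Delta_\kappa=\frac{\kappa-1/2}{18n^3}.$$

**Theorem 2.** *Let $n\ge2$ and $\kappa\in(\frac12,1]$. For every $\kappa$-high stable mechanism and every $T\ge\max\{n,\sigma^2\}$,*
$$\mathcal R_T(\Delta_\kappa)\ge\frac{\sigma\sqrt T}{288\,n^{3/2}}.$$

The gap $\Delta_\kappa$ does not shrink with $T$, so the balanced transfer has uniformly logarithmic regret on the same class of instances. The transfer rule in Theorem 2 need not be continuous, anonymous or local, and it may be tailored to the horizon.

**Drawing the rule at random.** Random perturbations improve greedy bipartite matching from $1/2$ to $1-1/e$ in other settings (Tang et al., 2020). A platform might therefore draw and announce a mechanism at the outset, promising high welfare only on average. In large markets, it cannot beat $1/2$ in this way if the announced mechanism must have logarithmic worst-case regret.

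**Theorem 3.** *Let $\kappa=\frac12+\frac1{2n}+\varepsilon\le1$ with $\varepsilon>0$. Suppose that a stable mechanism is drawn at random and that $\mathbb E\,W(M_1;\mu)\ge\kappa\max_MW(M;\mu)$ in every noiseless instance. Then, with probability at least $\varepsilon$, the drawn mechanism satisfies*
$$\mathcal R_T\Big(\frac{\varepsilon}{18n^3}\Big)\ge\frac{\sigma\sqrt T}{36\,n^{9/2}}\qquad\text{for all }T\ge\max\{n,\sigma^2\}.$$

Here the hard instance may depend on the announced mechanism.

**Tightness.** The method of Jagadeesan et al. (2021) shows that the exponent in these bounds cannot be increased.

**Proposition 4.** *There is a $1$-high stable mechanism with $R_T(a)\le4\sqrt{n\Lambda T}+O(1)$, uniformly over agents and instances.*

## 5 EXAMPLE SETTINGS

The proof of Theorem 2 uses instances in which agents begin with up to $O(T\log T)$ samples, and the hard instance depends on $T$. Proposition 1 covers all such instances. The next three settings examine how much these two features matter.

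### 5.1 Short histories

Suppose that the agents arrive with only logarithmically many samples. This is already enough to rule out a bound of the form in Proposition 1.

**Theorem 5.** *Let $n=2$, $\kappa\in(\frac12,1]$ and $0<\delta\le\Delta_\kappa/5$. For all sufficiently large $T$, every $\kappa$-high stable mechanism has a $\Delta_\kappa$-separated instance with $T_0\le\lceil\Lambda/\delta^2\rceil$ in which*
$$\max_aR_T(a)\ge\frac{\sigma^2\log T}{200\,\delta}.$$

We can take $\delta$ arbitrarily small while keeping the gap fixed. Every proposed coefficient of $\log T$ is therefore exceeded on instances with $O(\log T)$ initial samples.

### 5.2 Monotone matching rules

Call a mechanism *monotone* if $M_t=f(\nu_t)$ for a function $f$ with the following property: if $f(\psi)=M$, then raising reports on the pairs in $M$ and lowering reports on other pairs leaves the selection unchanged. With a fixed tie-breaking order, both greedy and maximum-weight matching are monotone. For such mechanisms, one initial sample suffices.

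**Theorem 6.** *Let $n=2$ and $\kappa\in(\frac12,1]$. Suppose that $T_0\equiv1$ and that the reward noise has any fixed centered $\sigma^2$-sub-Gaussian law. For all sufficiently large $T$, every monotone $\kappa$-high stable mechanism has $\Delta_\kappa$-separated means under which*
$$\max_aR_T(a)\ge\frac{\Delta_\kappa\sqrt{\Lambda T}}{1024}.$$

The mechanism in Proposition 4 is monotone. The optimal rate in this setting is thus $\Theta(\sqrt{T\log T})$ for every $\kappa>1/2$.

### 5.3 Rounded reports

Finally, suppose that the platform wants $O(\log T)$ regret on each fixed instance and accepts any constant. This is the form of the existence theorem in Section 4 of Cen and Shah (2022). For this weaker goal, their factor $1/2$ can be improved.

**Proposition 7.** *For every $\varepsilon\in(0,1]$, there is a $\frac1{1+\varepsilon}$-high stable mechanism such that $|S(\psi)|=1$ for all $\psi$ and, on every fixed instance, $R_T(a)=O(\log T)$ for all $a$.*

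The mechanism rounds the pair values before maximizing welfare. Its constant depends on the distance from each true value to the next rounding point. By Theorem 2, some dependence beyond the preference gaps is unavoidable when $\varepsilon<1$.

## 6 DISCUSSION

**Summary.** One half is the largest welfare fraction that stable transfers can guarantee together with a logarithmic regret bound governed by preference gaps. The balanced transfer attains it.

**Near-ties are not enough.** It is tempting to prove Theorem 2 by taking two matchings with nearly equal welfare and arguing that they are hard to distinguish. However, near a tie, a 51% guarantee permits either matching. The designer could make the worse one the only stable matching, and thus the benchmark. Total regret would then be nonpositive.

**Proof intuition.** We instead start far from a tie, where the welfare guarantee forces a good matching to be stable. Low regret forces the platform to select a good matching in some later round. That matching must be stable at the *reported* profile, which lies slightly above the true one.

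We then treat this report as the true profile of a new instance and repeat. The initial sample counts control the direction of each step. In this way, we carry several incompatible benchmarks toward one profile, keeping all preference gaps open, until the instances are statistically indistinguishable.

**Costs.** A cost that does not depend on the partner cancels from both stability and regret. Our lower bounds therefore cover the pricing rules of Cen and Shah, with welfare counted before such costs.

Some restriction on costs is needed. A platform could select a maximum-weight matching and fine an agent $1+2\|\psi\|$ for any other partner. No fine would ever be paid, but fines on the benchmark would make all regrets nonpositive.

**Future work.** We do not know whether Theorem 2 holds for arbitrary mechanisms when $T_0\equiv1$, or whether the factor $\sqrt{\log T}$ is necessary without monotonicity. Unequal market sides and the optimal dependence on $n$ also remain open.

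# Appendix

## A PRELIMINARY RESULTS

We use three standard facts (Lattimore and Szepesvári, 2020, Chapters 14–15). Let $\mathbb P,\mathbb P'$ be the laws of the interaction in two Gaussian instances with the same $T_0$ and means $\mu,\mu'$. Then
$$\mathrm{KL}(\mathbb P\|\mathbb P')=\sum_{(a,a')}\mathbb E[T_T(a,a')]\,\frac{(\mu(a,a')-\mu'(a,a'))^2}{2\sigma^2}.$$
Pinsker's inequality bounds their total variation distance by $\sqrt{\mathrm{KL}/2}$. The Bretagnolle–Huber inequality gives $\mathbb P(B)+\mathbb P'(B^c)\ge\frac12e^{-\mathrm{KL}}$ for every event $B$.

**Lemma A.1.** *Consider a stable mechanism and an instance with means $\mu$.*

*(i) If $M\in S(\mu)$, then $\sum_aR_T(a)\ge\sum_{t=1}^T\mathbb E[W(M;\mu)-W(M_t;\mu)]$.*

*(ii) If the mechanism is $\kappa$-high, then some $M\in S(\mu)$ has $W(M;\mu)\ge\kappa\max_{M'}W(M';\mu)$.*

*Proof.* For (i), use $M$ as every agent's benchmark and sum over agents. The transfers cancel. For (ii), the noiseless instance with means $\mu$ has $\nu_1=\mu$, so take $M=M_1$. ∎

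In the next two lemmas, the transfer rule has *linear growth*: $|\mathcal T(a,a';\psi)|\le C(1+\|\psi\|)$. Implied constants depend only on $C,n,\sigma,\alpha$.

Let $\mathcal G_t(c)$ be the event that $|\hat\mu_t-\mu|\le c\,b_t$ in every entry. There are $2n^2$ entries, each with $t$ possible sample counts. For any mechanism, the sub-Gaussian tail bound and a union bound give
$$\mathbb P(\mathcal G_t(c)\text{ fails})\le4n^2t^{1-\alpha c^2}.\tag{1}$$
Write $\mathcal G_t=\mathcal G_t(1)$. On this event, $\mu\le\nu_t\le\mu+2b_t$.

**Lemma A.2.** *Under linear growth, the rounds in which $\mathcal G_t$ fails contribute $O(1)$ to each agent's regret.*

*Proof.* The regret in round $t$ is $O(1+\|\nu_t\|)$. Also, $\|\nu_t\|$ is at most $1+\sqrt{2\sigma^2\alpha\log t}$ plus the largest absolute value of $2n^2t$ centered $\sigma^2$-sub-Gaussian sample means. For fixed $r$, its $L^r$ norm is therefore $O(\sqrt{\log 2t})$.

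Choose $r$ with $(\alpha-1)(1-1/r)>1$. By Hölder's inequality and (1), round $t$ contributes $O(\sqrt{\log2t}\;t^{-(\alpha-1)(1-1/r)})$, which is summable. ∎

Let $\beta_t=\max_ab_t(a,M_t(a))$.

**Lemma A.3.** *Consider a $\frac12$-high stable mechanism with linear growth and an instance with $S(\mu)=\{M^*\}$. Suppose that $\mathcal G_t$ and $M_t\ne M^*$ together imply $\beta_t\ge\gamma$, where $\gamma\in(0,1]$. Then $R_T(a)=O(\gamma^{-2}\log T)$.*

*Proof.* Rounds with $M_t=M^*$ have zero regret. On $\mathcal G_t$, the reports are positive, so
$$\|\nu_t\|\le\max_MW(M;\nu_t)\le2W(M_t;\nu_t)\le4n(1+2\beta_t).$$
A round with $\mathcal G_t$ and $M_t\neq M^*$ thus has regret $O(1+\beta_t)$. Charge it to a matched pair attaining $\beta_t$.

At its $k$th charge, a pair has at least $k$ samples, so $\gamma\le\beta_t\le\sqrt{\Lambda/k}$. Each pair is therefore charged at most a constant times
$$\sum_{k\le\Lambda/\gamma^2}\big(1+\sqrt{\Lambda/k}\big)\le3\Lambda/\gamma^2.$$
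Lemma A.2 covers the remaining rounds. ∎

## B PROOFS OF MAIN RESULTS (SECTION 4)

### B.1 Proof of Proposition 1

We give a short proof that makes the uniformity over $T_0$ explicit. Here $V=w/2$.

**Welfare.** If $M$ is stable under a positive profile, then every pair satisfies
$$w(u,p)\le\max\{w(u,M(u)),w(p,M(p))\}\le w(u,M(u))+w(p,M(p)).$$
Summing over the pairs of any matching $M'$ gives $W(M')\le2W(M)$.

**Regret.** Under a separated $\mu$, every stable matching contains the heaviest pair, then the heaviest pair among the remaining agents, and so on. Hence $S(\mu)=\{M^*\}$.

If $M_t\ne M^*$, some pair blocks $M_t$ under $\mu$, and both members gain at least $\Delta$. One of them does not gain under $\nu_t$. On $\mathcal G_t$, passing from $\mu$ to $\nu_t$ lowers no payoff and raises matched payoffs by at most $2\beta_t$. Thus $\beta_t\ge\Delta/2$, and Lemma A.3 applies. ∎

### B.2 The hard instances

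We identify an $n\times n$ matrix $q$ with the profile in which $u_i$ and $p_j$ both have value $q_{ij}$ for each other. Thus $W(M;q)=2\sum_{(i,j)\in M}q_{ij}$. For $1\le k\le n$, let
$$F_k=\{(i,j):i+j\le k+1\},\qquad \ell_k(M)=|M\cap F_k|.$$
The following lemma restates the argument of Gamlath et al. (2019, Theorem 2.1).

**Lemma B.1.** *We have $\max_M\ell_k(M)=k$. For $K\le n$, every matching satisfies $\sum_{k=1}^K\ell_k(M)\le(K+1)^2/4$.*

*Proof.* The set $F_k$ meets only $k$ rows and contains the $k$ disjoint pairs with $i+j=k+1$. This proves the first claim.

The number of sets among $F_1,\dots,F_K$ that contain $(i,j)$ is
$$(K+2-i-j)^+\le(K/2+1-i)^++(K/2+1-j)^+.$$
Summing over $M$ gives at most $2\sum_{i\ge1}(K/2+1-i)^+=\lfloor(K+1)^2/4\rfloor$. ∎

Fix $\theta\in(0,\frac12]$ and put $\Delta=\theta/(18n^3)$. Define
$$g_{ij}=3\Delta\,\big(n(2n-i-j)+i\big).$$
These entries are distinct positive multiples of $3\Delta$, each at most $\theta/(3n)$. An entry with smaller $i+j$ is larger. Since $g_{ij}$ is a function of $i$ plus a function of $j$, all matchings have the same total $G=\sum_{(i,j)\in M}g_{ij}\le\theta/3$.

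Let $P_{ij}=g_{ij}+\frac23$, and let $v^k$ equal $\frac13$ on $F_k$ and $\frac23$ elsewhere. For $\lambda\in(0,1]$, a *$(k,\lambda)$-point* is a matrix
$$q=P-\lambda(v^k+z)=g+\tfrac23(1-\lambda)+\tfrac\lambda3\mathbf 1_{F_k}-\lambda z,\qquad\|z\|\le\Delta.$$

The largest entries of $g$ lie in $F_k$, so adding $\frac\lambda3\mathbf 1_{F_k}$ shrinks no gap. Every such $q$ therefore has entries in $[2\Delta,1]$ and is $\Delta$-separated. Moreover, for all matchings $M,M'$,
$$W(M;q)-W(M';q)\ge\tfrac{2\lambda}3\big(\ell_k(M)-\ell_k(M')-6n\Delta\big).\tag{2}$$

Our starting profiles are the $(k,1)$-points $Q^k=g+\frac13\mathbf 1_{F_k}$, for which
$$W(M;Q^k)=\tfrac23\big(3G+\ell_k(M)\big).\tag{3}$$
Given a stable mechanism, let $j_k=\max\{\ell_k(M):M\in S(Q^k)\}$.

**Lemma B.2.** *Let $2\le K\le n$ and $T\ge\max\{n,\sigma^2\}$. If $\sum_{k=1}^Kj_k>(K+1)^2/4$, then*
$$\mathcal R_T(\Delta)\ge\frac{\sigma\sqrt T}{36K^3n^{3/2}}.$$

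*Proof.* Put $\delta=\sigma/(8K^2\sqrt{nT})<\frac12$. Suppose that the bound fails, that is, $\mathcal R_T(\Delta)<2\delta T/(9nK)$.

**Low regret forces good selections.** Consider any instance whose mean $q$ is a $(k,\lambda)$-point with $\lambda\ge\delta$, and any $M\in S(q)$. There are $2n$ agents, so Lemma A.1(i) and (2) give
$$\frac1T\sum_{t=1}^T\mathbb E[\ell_k(M)-\ell_k(M_t)]\le6n\Delta+\frac{3n\,\mathcal R_T(\Delta)}{\lambda T}<\frac1{12K}+\frac2{3K}=\frac3{4K}.\tag{4}$$
Here we used $6n\Delta\le1/(6n^2)\le1/(12K)$.

**Moving the benchmark.** Fix $k\le K$. We claim that there is a $(k,\lambda)$-point $q^k$ with $\lambda\in[\delta,2\delta]$ and a matching $M^k\in S(q^k)$ with $\ell_k(M^k)\ge j_k$.

Start from $Q^k$, and fix $m=\max\{T/\Delta,\Lambda/\delta^2\}$. Suppose that we have reached $q=P-\lambda(v^k+z)$ with $\lambda>2\delta$ and
$$j:=\max_{M\in S(q)}\ell_k(M)\ge j_k.$$
Let $d=v^k+2z$, whose entries lie in $(0,1)$. Run the noiseless instance with mean $q$ and $T_0(e)=\lceil m/d_e^2\rceil$ on each pair $e$.

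Since $\nu_1=q$, we have $\ell_k(M_1)\le j$. If all later rounds had $\ell_k(M_t)\le j-1$ almost surely, then the left side of (4), for $M$ attaining $j$, would be at least $(T-1)/T\ge\frac12$. This is impossible because $3/(4K)<\frac12$. Some run therefore has a round $t\ge2$ with
$$M_t\in S(\nu_t),\qquad\ell_k(M_t)\ge j.$$

We show that $\nu_t$ is a point of the same form, closer to $P$. Let $\eta=\sqrt{2\sigma^2\alpha\log t/m}\le\delta$. The sample count of $e$ lies in $[m/d_e^2,\ m/d_e^2+T]$, so
$$\eta d_e\ge b_t(e)\ge\eta d_e(1+Td_e^2/m)^{-1/2}\ge\eta(d_e-\Delta).$$
Write $b_t=\eta(d-r)$ with $\|r\|\le\Delta$. Then
$$\nu_t=q+b_t=P-(\lambda-\eta)v^k-\big[(\lambda-2\eta)z+\eta r\big].$$
Because $\lambda>2\eta$, the bracket has norm at most $(\lambda-\eta)\Delta$. Hence $\nu_t$ is a $(k,\lambda-\eta)$-point, and $\lambda-\eta>\delta$.

Replace $q$ by $\nu_t$ and repeat with a new instance. Each step decreases $\lambda$ by at least $\sqrt{2\sigma^2\alpha\log2/m}$, so we reach $\lambda\le2\delta$ after finitely many steps. This proves the claim.

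**The benchmarks cannot all be met.** Consider the Gaussian instances with $T_0\equiv1$ and means $P,q^1,\dots,q^K$. Denote their expectations by $\mathbb E_0,\mathbb E_1,\dots,\mathbb E_K$.

At most $2n^2+2nT\le4nT$ rewards are observed, and $\|q^k-P\|\le2\delta$. The divergence between instances $0$ and $k$ is thus at most $8nT\delta^2/\sigma^2$. Their total variation distance is at most $2\delta\sqrt{nT}/\sigma=1/(4K^2)$.

Let $\bar\ell_k=\frac1T\sum_t\ell_k(M_t)\in[0,K]$. Applying (4) to $q^k$ and $M^k$ gives
$$j_k<\mathbb E_k\bar\ell_k+\frac3{4K}\le\mathbb E_0\bar\ell_k+\frac1K.$$
Summing over $k$ and using Lemma B.1, we obtain $\sum_kj_k<\lfloor(K+1)^2/4\rfloor+1$. Since the $j_k$ are integers, this contradicts the hypothesis. ∎

### B.3 Proofs of Theorems 2 and 3

*Proof of Theorem 2.* Take $\theta=\kappa-\frac12$, so that $\Delta=\Delta_\kappa$. Lemma A.1(ii) and (3) give $3G+j_k\ge\kappa(3G+k)$, and hence $j_k\ge\kappa k-\theta$. In particular, $j_1\ge\frac12$ and $j_2\ge\kappa+\frac12>1$. By integrality, $j_1+j_2\ge3>\frac94$. Apply Lemma B.2 with $K=2$. ∎

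*Proof of Theorem 3.* Take $\theta=\varepsilon$. In the noiseless instance with mean $Q^k$, we have $M_1\in S(Q^k)$. The hypothesis and (3) therefore give $\mathbb Ej_k\ge\kappa k-\varepsilon$. The sum $J=\sum_{k=1}^nj_k$ satisfies
$$\mathbb EJ\ge\frac{(n+1)^2}4+\frac{\varepsilon n(n-1)}2,\qquad J\le\frac{n(n+1)}2=\frac{(n+1)^2}4+\frac{n^2-1}4.$$
Thus $J>(n+1)^2/4$ with probability at least $2\varepsilon n/(n+1)\ge\varepsilon$. On this event, apply Lemma B.2 with $K=n$. ∎

### B.4 Proof of Proposition 4

Select the first maximizer of $W(\cdot\,;\psi)$ in a fixed order. By linear programming duality, there are numbers $y_a$ with $y_u+y_p\ge w(u,p;\psi)$ for all pairs and equality on the selected pairs. Normalize $y_{u_1}=0$ and take the lexicographically first vertex of this solution set. It is determined by a spanning tree of tight pairs, so $\|y\|\le4n\|\psi\|$. Define
$$\mathcal T(a,a';\psi)=\tfrac12\big(\psi(a',a)-\psi(a,a')\big)+\tfrac12(y_a-y_{a'}).$$

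This rule has linear growth. It gives $V(a,a';\psi)\le y_a$, with equality for the selected partner, so the selection is stable.

On $\mathcal G_t$, every $a'$ has $\bar U_t(a,a')\le y_a$, whereas $\bar U_t(a,M_t(a))\ge y_a-2b_t(a,M_t(a))$. If $a$ is matched $N_{a'}$ times to $a'$, then
$$\sum_t2b_t(a,M_t(a))\le4\sqrt\Lambda\sum_{a'}\sqrt{N_{a'}}\le4\sqrt{n\Lambda T}.$$
Lemma A.2 covers the remaining rounds. ∎

## C PROOFS FOR EXAMPLE SETTINGS (SECTION 5)

For Theorems 5 and 6, let $n=2$, $\Delta=\Delta_\kappa=(\kappa-\frac12)/144$ and $\zeta=\sqrt{\Lambda/T}$. Let $D$ and $A$ be the diagonal and antidiagonal matchings, and let $N_D$ and $N_A$ count how often they are selected. We identify $(x,y)$ with the matrix
$$\begin{pmatrix}\frac13+x&\frac16+y+\Delta\\[2pt]\frac16+y-\Delta&x\end{pmatrix},\qquad W(D)=\tfrac23+4x,\quad W(A)=\tfrac23+4y.$$
It is $\Delta$-separated throughout the square $[2\Delta,\frac16]^2$. We use two facts about points in this square. Both remain true after exchanging $(x,D)$ with $(y,A)$.

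**(F1)** If $x\ge\frac16-2\Delta$ and $y\le3\Delta$, then
$$\frac{W(A)}{W(D)}\le\frac12+\frac{12\Delta}{1-6\Delta}<\kappa.$$
A $\kappa$-high stable mechanism must select $D$ at this report, so $D$ is stable there.

**(F2)** If $D$ is stable at the true mean $(x,y)$, then $\max_aR_T(a)\ge(x-y)\,\mathbb EN_A$ by Lemma A.1(i).

### C.1 Proof of Theorem 5

Put $H=\sigma^2\log T/(200\delta^2)$, and suppose that all regrets in the stated class are at most $\delta H$. Asymptotics below are for fixed $\delta,\kappa,\sigma,\alpha$ and are uniform over mechanisms.

**One step.** Suppose that $D$ is stable at a point $(x,y)$ of the square with $x-y\ge\delta$. Given $s\in[\delta,2\delta]$, run the noiseless instance with $T_0=1$ on $D$ and $T_0=\lceil\Lambda/s^2\rceil$ on $A$.

By (F2), some run has $N_A\le H$. This run selects $D$ at some $t\in[T-H,T]$. At that round, the counts on $D$ lie in $[T-2H,T]$. For large $T$, the counts on $A$ lie in $[\Lambda/s^2,2\Lambda/s^2]$ and $\log t\ge\frac12\log T$. Hence $D$ is stable at a report $(x',y')$ with
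$$x'-x=\zeta\,(1+O(H/T)),\qquad y'-y\in[s/2,s].$$

**Reaching a target.** Fix $x^*\in[\frac16-5\delta,\frac16-\delta]$ and let $I=\lfloor(x^*-2\delta-2\Delta)/\delta\rfloor$. Start at $(x_0,y_0)=(x^*-I\zeta,\,2\Delta)$, where $D$ is stable by (F1).

At step $i=1,\dots,I$, use $s=2\Delta+i\delta-y_{i-1}$. By induction, $s\in[\delta,2\delta]$ and
$$y_i\in[2\Delta+(i-1)\delta,\ 2\Delta+i\delta],\qquad x_i=x^*+o(1).$$
Each point therefore lies in the square and has $x_i-y_i\ge\delta$, as the step requires. At the end, $D$ is stable at a point with
$$x_I=x^*+O(I\zeta H/T)=x^*+o(T^{-1/2}),\qquad y_I\in[x^*-4\delta,\ x^*-2\delta].$$

**Two close instances.** Apply the mirrored construction with target $\frac16-\delta$. It gives a point $(x_A,y_A)$ at which $A$ is stable, with $y_A=\frac16-\delta+o(1)$ and $x_A\in[\frac16-5\delta,\frac16-3\delta]$.

Next apply the original construction with target $x_A$. It gives a point $(x_D,y_D)$ at which $D$ is stable, with
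$$|x_D-x_A|=o(T^{-1/2}),\qquad|y_D-y_A|\le9\delta.$$

Let $\mathbb P_D$ and $\mathbb P_A$ be the laws of the Gaussian instances with these means and $T_0\equiv1$. By (F2), $\mathbb E_DN_A\le H$ and $\mathbb E_AN_D\le H$. Thus
$$\mathrm{KL}(\mathbb P_D\|\mathbb P_A)\le o(1)+\frac{4(1+H)(9\delta)^2}{2\sigma^2}=0.81\log T+O(1).$$
The Markov and Bretagnolle–Huber inequalities now give
$$\frac{4H}T\ge\mathbb P_D(N_A>T/2)+\mathbb P_A(N_A\le T/2)=\Omega(T^{-0.81}).$$
This is false for large $T$. ∎

### C.2 Proof of Theorem 6

**Finding a switch.** Put $\eta=4\zeta/\Delta$ and $c=\frac16-\Delta$, and take $T$ large enough that $\eta\le\Delta$. For integers $i\le1$, let
$$\xi_i=(c,c)+(i-\tfrac12)(4\zeta,\eta),$$
and let $\xi_i'$ be its mirror image. By monotonicity, $f(\xi_1)=D$ implies $f(\xi_1')=D$. So either $f(\xi_1)=A$ or $f(\xi_1')=D$. The two cases are symmetric, and we assume the first.

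Some $\xi_{i_0}$ with $i_0\le0$ has second coordinate in $[2\Delta,3\Delta]$. Its first coordinate is at least $c-\Delta/6$, so $f(\xi_{i_0})=D$ by (F1). There is therefore an $i\in[i_0,0]$ with $f(\xi_i)=D$ and $f(\xi_{i+1})=A$.

Take $\xi_i=(x,y)$ as the true mean. It lies in the square, has $x-y\ge\eta/4$, and has $D$ as a stable matching.

**The other matching is selected often.** Let $m=\Lambda/(32\eta^2)=\Delta^2T/512\le T/4$. Consider a run with $N_A\le m-1$. In every round $t>T/2$, the counts are at least $T/4$ on $D$ and at most $m$ on $A$. Since $\log t\ge\frac12\log T$, we have $b_t\le2\zeta$ on $D$ and $b_t\ge4\eta$ on $A$.

On $\mathcal G_t(3/4)$, we have $b_t/4\le\nu_t-\mu\le2b_t$. The report is then at most $\xi_{i+1}$ on the entries of $D$ and at least $\xi_{i+1}$ on those of $A$. Monotonicity forces $M_t=A$.

By (1), $\mathcal G_t(3/4)$ fails with probability at most $16t^{-1/8}$. By Markov's inequality, with probability $1-o(1)$ it holds in at least $T/4$ rounds after $T/2$. That outcome is incompatible with $N_A\le m-1$. Hence $\mathbb EN_A\ge m/2$ for large $T$, and (F2) gives
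$$\max_aR_T(a)\ge\frac{\eta m}8=\frac{\Delta\sqrt{\Lambda T}}{1024}.\qquad∎$$

### C.3 Proof of Proposition 7

**Welfare.** For $s>0$, let $r(s)$ be the largest integer power of $1+\varepsilon$ not exceeding $s$. Put $r(s)=0$ for $s\le0$. Let $f(\psi)$ be the first maximizer, in a fixed order, of
$$\widetilde W(M;\psi)=\sum_{e\in M}r(w(e;\psi)).$$
This selection is $\frac1{1+\varepsilon}$-high.

**Stability.** We choose transfers that satisfy the uniqueness condition of Eeckhout (2000). Order the pairs of $M=f(\psi)$ by user index, and let each split its value equally. If $a$ belongs to an earlier pair than $a'$, set
$$V(a,a';\psi)=V(a,M(a);\psi)-1,\qquad V(a',a;\psi)=w(a,a';\psi)-V(a,a';\psi).$$
These payoffs define a transfer rule with linear growth.

No pair blocks $M$, because its earlier member would lose. Any other matching is blocked by the first pair of $M$ that it omits, since both members of that pair are matched to later agents. Thus $S(\psi)=\{f(\psi)\}$.

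**Regret.** Let $M^*=f(\mu)$, and choose $\gamma\in(0,1]$ so that
$$w(e;\mu)+4\gamma\le(1+\varepsilon)\,r(w(e;\mu))\qquad\text{for every pair }e.$$
Suppose that $\mathcal G_t$ holds and $\beta_t<\gamma$. Passing from $\mu$ to $\nu_t$ then lowers no rounded value and changes none on $M_t$. Consequently,
$$\widetilde W(M_t;\mu)=\widetilde W(M_t;\nu_t)\ge\widetilde W(M^*;\nu_t)\ge\widetilde W(M^*;\mu)\ge\widetilde W(M_t;\mu).$$
Both matchings are maximizers under both profiles, so the fixed order gives $M_t=M^*$. Lemma A.3 completes the proof. ∎
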